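# Worst-Case Networks for All Centrality Rankings and the Limits of Greedy Protection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of preventative resources against a virus governed by the linearized SIS model. Fully protecting the nodes of highest degree or PageRank is known to be arbitrarily inefficient. We extend this failure to every ranking of the nodes that does not depend on the budget, and determine exactly how much extra budget repairs it. For each $c<4$ there are unweighted, strongly connected digraphs on which every ranking has a budget $k$ where its top $ck$ nodes achieve an arbitrarily small fraction of the gain of the best $k$ nodes. With $c=4$, every network has a ranking that matches the best $k$ nodes for all $k$. We then allow partial protection, with cost affine in the reciprocal of the infection rate. Spending each budget increment optimally, without withdrawing earlier protection, is exactly optimal on undirected networks and has worst-case efficiency $1-1/e$ on weighted digraphs. On weighted digraphs, the best strategy that never withdraws protection has worst-case efficiency between $0.82$ and $\sqrt3/2$.

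## I. Introduction

When a centrality measure directs antivirus resources to the wrong computers, would a better centrality measure have avoided the mistake? A centrality produces one priority list, which must serve whatever budget becomes available. This paper measures what is lost by committing to such a list.

Many protection heuristics are built on node scores. Chung et al. [1] use PageRank, and Tong et al. [2] use the dominant eigenvector. Preciado et al. [3] showed that the optimal allocation can instead be found by geometric programming. Against this benchmark, Zargham and Preciado [4] constructed digraphs on which the degree and PageRank rankings are arbitrarily inefficient. Saha et al. [5] proved that four edge-scoring heuristics can remove far more edges than necessary. These lower bounds concern particular scores and leave open whether some other score always works.

Gu et al. [6] observed that the best sets of nodes to vaccinate need not be nested, when the objective is the largest component or the size of an SIR outbreak. Delmas et al. [7] gave examples with and without nested optimal vaccinations for the reproduction number, under a linear cost. Neither paper bounds the worst-case loss that nesting forces for the spectral radius. Such losses are the subject of incremental maximization, where general monotone objectives admit no good ordering and the positive results require accountability or submodularity [8]–[10]. The drop in spectral radius has neither property.

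We prove the following for every fixed ratio $\kappa>1$ between the unprotected and the fully protected infection rate. Wherever partial protection is involved, we use the cost function from the computational section of [4].

1. An undirected tree of depth two defeats every ranking at one of two budgets, although a nearly optimal set of nodes exists at both (Theorem 1).
2. On digraphs, the best ranking needs exactly $4$ times the budget in the worst case. If one may try $p$ rankings and keep the best, the factor is exactly $(p+1)^{1+1/p}/p$. Below this factor, no positive fraction of the optimal gain can be guaranteed (Theorem 2).
3. With partial protection, greedy spending of each budget increment is optimal on undirected networks (Theorem 3). Its worst-case efficiency on weighted digraphs is exactly $1-1/e$ (Theorem 4).
4. Planning ahead raises the guarantee on weighted digraphs to $0.82$, and cannot raise it above $\sqrt3/2\approx0.866$ (Theorem 5).

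The constants in item 2 and the counting argument behind them come from online bidding [11] and the scheduling of contract algorithms [12]. Our contribution there is a network whose spectral radius encodes those problems, even when protecting a node barely changes its infection rate.

## II. The Network Protection Problem

### A. Preliminaries

A network is a strongly connected digraph on $N\ge2$ nodes with weight matrix $W\ge0$. It is *undirected* if $W$ is symmetric and *unweighted* if the entries of $W$ lie in $\{0,1\}$. We write $\rho(\cdot)$ for the spectral radius, $|y|=\sum_i y_i$ and $x_+=\max(x,0)$. Vector inequalities hold coordinatewise.

Let $A\ge 0$ be irreducible and let $o$ be a node. The weight $A(\omega)$ of a walk $\omega$ is the product of the entries of $A$ along it. Summing over the walks that start at $o$ and end at their first return to $o$,

$$\sum_\omega A(\omega)\,\rho(A)^{-\mathrm{length}(\omega)}=1. \tag{1}$$

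Indeed, if $z$ is the Perron vector, the left side is the return probability of the finite irreducible Markov chain with transitions $A_{ij}z_j/(\rho(A)z_i)$.

### B. Virus spreading model

Node $i$ has infection rate $\beta_i\in[\underline\beta,\bar\beta]$, where $0<\underline\beta<\bar\beta$, and recovery rate $\delta$. With $B=\mathrm{diag}(\beta)$, the linearized mean-field dynamics are $\dot{\mathbf p}=(BW-\delta I)\mathbf p$. Their decay rate is $\epsilon(\beta)=\delta-\rho(BW)$; see [3], [4].

Rescale time so that $\bar\beta=1$, and fix $\kappa=\bar\beta/\underline\beta$. The cost used in [4, Sec. IV] is then proportional to

$$y_i=1/\beta_i-1\in[0,\kappa-1].$$

We describe an allocation by $y$ and measure budgets in the same units, so fully protecting one node costs $\kappa-1$. Write $\rho(y)=\rho(BW)$. The *gain* $g(y)=\rho(0)-\rho(y)$ is the improvement in the decay rate.

**Problem 1.** Given a budget $C>0$, find
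$$g^*(C)=\max\{g(y): y\in[0,\kappa-1]^N,\ |y|\le C\}.$$

**Definition 1** ([4]). The *efficiency* of a feasible allocation $y$ at budget $C$ is $Q=g(y)/g^*(C)$.

By Perron–Frobenius theory, $g$ is smooth and strictly increasing in each coordinate. Kingman's theorem [13] states that $s\mapsto\ln\rho(\mathrm{diag}(e^{s})W)$ is convex. This map is increasing and $s_i=-\ln(1+y_i)$ is convex, so $g$ is concave.

We extend $g$ to all $y\ge0$ by truncating each coordinate at $\kappa-1$. The extension is concave and nondecreasing. Truncation preserves order and does not increase cost, so we may ignore the upper limit when constructing strategies.

### C. Greedy, centrality based strategies

For a node set $S$, let $g(S)$ be the gain from fully protecting $S$ and nothing else. Let $\hat g(k)=\max_{|S|\le k}g(S)$, and note that $\hat g(k)\le g^*(k(\kappa-1))$.

**Definition 2.** A *ranking* $v$ is an ordering of the nodes. The set $S_v(x)$ consists of its first $\min(\lfloor x\rfloor,N)$ nodes. At budget $k(\kappa-1)$, its greedy strategy fully protects $S_v(k)$.

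A ranking may depend in any way on the network and on $\kappa$. The definition covers every centrality with a fixed tie-breaking rule. It also covers heuristics that recompute scores after each selection without consulting the final budget.

**Definition 3.** A *nested strategy* assigns to each budget $C$ a feasible allocation $y(C)$ that is nondecreasing in $C$.

**Definition 4.** Given budgets $0=C_0<C_1<\dots<C_m$, the *myopic strategy* starts from $y^0=0$. It chooses $y^j$ to maximize $g$ among the allocations $y\ge y^{j-1}$ that are feasible at budget $C_j$.

## III. Analytical Results

If the budget is known, a ranking can list the best set first. Two possible budgets are enough to defeat it.

**Theorem 1.** *For every $\Gamma>0$ there are an unweighted undirected tree of depth two and an integer $n$ with the following properties at the budgets $k(\kappa-1)$, $k\in\{1,n\}$.*

*(a) For both values of $k$, some set of $k$ nodes has efficiency at least $1-\Gamma$.*

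*(b) Every ranking has efficiency at most $\Gamma$ for one of the two values.*

*Proof.* Let $n$ be a large square and let $D=n^{3/2}$. Join a root $o$ to $n$ hubs, and give each hub $D$ leaves. Let $B_H$ be the diagonal matrix of hub rates, and let $s_h$ be the sum of the rates of the leaves of hub $h$. Since the tree is bipartite, $\rho(y)^2$ is the largest eigenvalue of

$$B_H^{1/2}\big(\beta_o\mathbf{11}'+\mathrm{diag}(s)\big)B_H^{1/2}. \tag{2}$$

In particular $\rho(0)^2=n+D$. Take the Rayleigh quotient at $B_H^{-1/2}\mathbf 1$ and use $\beta_i\ge1-y_i$ on the leaves. For $|y|\le C$ this gives

$$\rho(y)^2\ge\frac{\beta_on^2+nD-C}{n+C}. \tag{3}$$

For $k=1$, (3) yields $\rho(0)^2-\rho(y)^2\le(1-\beta_o)n+O(\sqrt n)$. Protecting the root makes this difference exactly $(1-1/\kappa)n$. Also $\rho(0)+\rho(y)=(2+o(1))\sqrt D$ for every feasible $y$. As $n\to\infty$, the efficiency of the root therefore tends to $1$ and that of every other node tends to $0$.

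For $k=n$, (3) yields $\rho(y)^2\ge D/\kappa-1$, while protecting the hubs gives $\rho^2=(n+D)/\kappa$. Both the optimal gain and the gain of the hubs are $(1-\kappa^{-1/2}+o(1))\sqrt D$. This proves (a).

A set of $n$ nodes containing the root misses some hub together with all its leaves. Its gain is at most $\sqrt{n+D}-\sqrt D=o(\sqrt D)$. So a ranking fails at $k=n$ if it begins with the root, and at $k=1$ otherwise. ∎

On this tree one spare node would rescue the ranking. We now construct digraphs on which even a multiple of the budget does not help. The idea is to place nodes on nearly critical cycles. Such a cycle strongly amplifies the infection passing through it, and protecting any one of its nodes removes the amplification.

Fix an integer $K\ge1$ and put $M=4K+1$. For a large integer $H$, let $m_j=2^{H^j}$ for $1\le j\le M$, and let $L=2m_M$. The unweighted network $G_{K,H}$ has three parts.

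- There are junctions $o_0,\dots,o_M$ and a return path of $L-2M$ edges from $o_M$ to $o_0$.
- Stage $j$ has $j$ *gates*. Each gate $a$ of this stage has edges $o_{j-1}\to a\to o_j$.
- Each gate of stage $j$ lies on its own directed cycle of length $L/m_j$, called its *loop*. The other nodes of the loop are new.

This network is planar and strongly connected. A set *closes* stage $j$ if it meets all $j$ loops of that stage.

**Lemma 1.** *As $H\to\infty$, uniformly over sets $S$ of at most $4K$ nodes of $G_{K,H}$,*

$$L\,g(S)=(\ln2+o(1))\sum_{j\text{ closed by }S}H^j+O(\ln H).$$

*Proof.* Implied constants depend only on $K$ and $\kappa$. Protect $S$ and write the spectral radius as $e^{u/L}$. A first-return walk from $o_0$ chooses one gate in each stage and goes around its loop some number of times. Outside the loops it uses $L$ edges. Thus (1) becomes

$$e^u=b\prod_{j=1}^M\ \sum_{a\text{ gate of stage }j}\frac{\beta_a}{1-b_ae^{-u/m_j}}. \tag{4}$$

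Here $b\in[\kappa^{-4K},1]$ is the product of the rates on the junctions and the return path, and $b_a$ is the product of the rates on the loop of $a$. The geometric series converge because the sum in (1) is finite. Since $M>4K$, some loop of stage $M$ is untouched, and convergence forces $u>0$.

The term of a touched loop lies in $[1/\kappa,\ \kappa/(\kappa-1)]$. The term of an untouched loop of stage $j$ lies in $[m_j/u,\ 1+m_j/u]$ and is at least $1$.

The lower estimates give $ue^u\ge\kappa^{-4K-M}m_M$, so $u\ge1$ for large $H$. The upper estimates then give $u=O(H^M)$, so $u\le m_1$ for large $H$. A closed stage therefore contributes a factor $\Theta(1)$ to (4), and any other stage $j$ contributes $\Theta(m_j/u)$. Taking logarithms,

$$u=\ln 2\sum_{j\text{ not closed}}H^j+O(\ln H).$$

Let $u_0$ be the value of $u$ for the empty set. Since $0<u\le u_0=o(L)$, we have $g(S)=e^{u_0/L}-e^{u/L}=(1+o(1))(u_0-u)/L$, and the lemma follows. ∎

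**Theorem 2.** *For an integer $p\ge1$ let $c_p=(p+1)^{1+1/p}/p$, so that $c_1=4$.*

*(a) For every $0<c<c_p$ and $\Gamma>0$ there is an unweighted, planar, strongly connected digraph with the following property. For any rankings $v_1,\dots,v_p$ there is an integer $k\ge1$ such that*
$$\max_r g\big(S_{v_r}(ck)\big)\le\Gamma\,\hat g(k).$$

*(b) Every network has rankings $v_1,\dots,v_p$ such that $\max_r g(S_{v_r}(c_pk))\ge\hat g(k)$ for all integers $k\ge1$.*

*Proof.* The counting follows [11], [12]. By differentiation, $c_p$ is the minimum of $x^{p+1}/(x^p-1)$ over $x>1$, attained at $x^p=p+1$. Also $c_p\le4$.

(a) Call a strictly increasing sequence of positive integers *admissible* if, with $j_i=0$ for $i\le0$, every index $n$ satisfies

$$s_n:=j_1+\dots+j_n\le c\sum_{i=1}^p(j_{n-i}+1). \tag{5}$$

No infinite sequence is admissible. Otherwise $s_n\le c(s_{n-1}-s_{n-1-p})+cp$ and $s_n\to\infty$. Then $x=\limsup s_n/s_{n-1}$ is finite and satisfies $1\le x\le c(1-x^{-p})$, which forces $c\ge c_p$.

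Inequality (5) leaves finitely many choices for each term given its predecessors. By König's lemma there are only finitely many admissible sequences. Choose $K\ge1$ larger than all their terms, and consider $G_{K,H}$.

We claim that for some $k\le K$, none of the sets $S_{v_r}(ck)$ closes a stage $j\ge k$. Suppose not. Starting from $j_0=0$, and as long as $j_{n-1}<K$, take $k=j_{n-1}+1$. Choose a stage $j_n\ge k$ and a ranking whose first $\lfloor ck\rfloor$ nodes close it.

Fix $n$, and consider a ranking whose last use among the first $n$ steps is step $l$. Its first $\lfloor c(j_{l-1}+1)\rfloor$ nodes close all the stages assigned to it in those steps. The loops are disjoint, so the indices of these stages sum to at most $c(j_{l-1}+1)$. Different rankings have different last steps, and summing over the rankings gives (5). We have produced an admissible sequence with a term at least $K$, a contradiction.

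For the $k$ in the claim, Lemma 1 gives $L\,g(S_{v_r}(ck))=O(H^{k-1}+\ln H)$ for every $r$. Protecting the $k$ gates of stage $k$ shows that $L\,\hat g(k)\ge(\ln2-o(1))H^k$. The ratio tends to zero as $H\to\infty$, uniformly in the rankings.

(b) Let $x=(p+1)^{1/p}$, and for $i\ge0$ let $O_i$ be a set attaining $\hat g(\lfloor x^i\rfloor)$. Ranking $v_r$ lists the sets $O_i$ with $i\equiv r\pmod p$ in increasing order of $i$, skipping repeated nodes. Given $k$, take the least $i$ with $x^i\ge k$. One of the rankings lists all of $O_i$ within its first $x^i/(1-x^{-p})\le c_pk$ positions, and $g(O_i)\ge\hat g(k)$. ∎

**Remark 1.** Without extra budget, failure occurs at almost every $k\le K$. A set of $k$ nodes that closes a stage $j\ge k$ lies entirely in the loops of stage $k$, so the first node of a ranking determines the only $k$ for which this can happen. Hence, for any $K$ and $\Gamma>0$ and all large $H$, each ranking of $G_{K,H}$ has efficiency above $\Gamma$ for at most one $k\le K$.

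Rankings combine two restrictions: protection is never withdrawn, and it is all-or-nothing. The remaining results show that the first restriction alone cannot make the efficiency small.

**Theorem 3.** *On an undirected network, if $y$ and $\tilde y$ solve Problem 1 at budgets $C<\tilde C$, then $y\le\tilde y$. Consequently the myopic strategy has efficiency $1$ at every step.*

*Proof.* We may assume $\tilde C<N(\kappa-1)$, since otherwise $\tilde y$ fully protects every node. Both allocations exhaust their budgets, and their spectral radii satisfy $\tilde\rho<\rho$.

Let $X=I+\mathrm{diag}(y)$, and let $z>0$ satisfy $Wz=\rho Xz$. Symmetry gives $\partial\rho/\partial y_i=-\rho z_i^2/(z'Xz)$. If $y_i>0$ and $y_j<\kappa-1$, then $z_i\ge z_j$, because otherwise moving some budget from $i$ to $j$ would lower $\rho$. We can thus scale $z$ so that $z_i\ge1$ whenever $y_i>0$, and $z_i\le1$ whenever $y_i<\kappa-1$.

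Put $u=Xz$ and $\psi(s)=\max\{\min(s,1),s/\kappa\}$. Checking the cases $y_i=0$, $0<y_i<\kappa-1$ and $y_i=\kappa-1$ shows that $z_i=\psi(u_i)$ and

$$1+y_i=\min\{\kappa,\max(1,u_i)\},\qquad \rho u=W\psi(u). \tag{6}$$

Define $\tilde u$ from $\tilde y$ in the same way. We compare the two vectors by a standard argument of nonlinear Perron–Frobenius theory [14]. The function $\psi$ is nondecreasing, and $\psi(as)\le a\psi(s)$ for $a\ge1$. If $a=\max_i u_i/\tilde u_i$ were at least $1$, then

$$\rho u=W\psi(u)\le aW\psi(\tilde u)=a\tilde\rho\,\tilde u.$$

This would give $u_i<a\tilde u_i$ for every $i$, contradicting the choice of $a$. Hence $u\le\tilde u$, and (6) gives $y\le\tilde y$. By induction, a solution of Problem 1 is available at each myopic step. ∎

To obtain lower bounds on digraphs we use a second family of networks. Fix positive integers $w_1,\dots,w_n$, positive reals $d_1,\dots,d_n$, and nonnegative reals $\tau_1,\dots,\tau_n$ with $\tau_1=0$. For $h\in\mathbb R_+^n$ define

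$$\phi(h)=\min_{1\le j\le n}\Big(\tau_j+d_j\sum_{i\ge j}h_i\Big).$$

**Lemma 2.** *For all large integers $t$ there is a weighted network $G'_t$ with $n$ disjoint node sets, called corridors, of sizes $t^2w_1,\dots,t^2w_n$, such that the following holds. Let $h_i(y)$ be the amount spent on corridor $i$ divided by $tw_i$.*

*(a) For fixed $R$ and uniformly over $|y|\le Rt$, we have $t^2g(y)\le\phi(h(y))+o(1)$ as $t\to\infty$. If $y$ is constant on each corridor, then $t^2g(y)=\phi(h(y))+o(1)$.*

*(b) Averaging $y$ over a corridor on which it is not constant strictly increases $g$.*

*Proof.* We first build a skeleton. Take directed paths $P_1,\dots,P_n$ of $t^2$ nodes each, join them in series, and lead the end of $P_n$ to a node $o$. For each $j$, add a new path from $o$ to the start of $P_j$. Give its first edge weight $e^{-t\tau_j/d_j}$, and give all other edges weight $1$. The skeleton has exactly $n$ cycles $Z_1,\dots,Z_n$, where $Z_j$ passes through $o$ and $P_j,\dots,P_n$. Choose the new paths so that $Z_j$ has length $L_j=\lceil t^3/d_j\rceil$.

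Next replace each node of $P_i$ by a layer of $w_i$ nodes. These layers form corridor $i$. Replace every other node by a layer of $t$ nodes. Replace each skeleton edge by all edges from the first layer to the second, dividing its weight by the size of the second layer.

Let $\Pi$ be the matrix recording which node lies in which layer, and let $W_0$ be the skeleton's weight matrix. Then $W=\Pi W_0(\Pi'\Pi)^{-1}\Pi'$. Hence $BW$ has the same nonzero eigenvalues as $(\Pi'\Pi)^{-1}\Pi'B\Pi\,W_0$, which is the skeleton with each node given the mean rate of its layer.

Call the negative logarithm of this mean the *attenuation* of the layer. By Jensen's inequality it is at most $\ln(1+\bar y)$, where $\bar y$ is the mean of $y$ on the layer. When $|y|\le Rt$, the layers outside the corridors therefore have total attenuation at most $R$. By Jensen's inequality again, the total attenuation $A_i$ of corridor $i$ satisfies

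$$A_i\le t^2\ln(1+h_i/t), \tag{7}$$

with equality exactly when $y$ is constant on the corridor. When $|y|\le Rt$, the right side is $th_i+O(1)$.

Write $\rho(y)=e^{-\lambda}$, and let $A(Z_j)$ be the total attenuation on $Z_j$. Identity (1) reads

$$\sum_{j=1}^n\exp\big(\lambda L_j-t\tau_j/d_j-A(Z_j)\big)=1.$$

So $\lambda$ increases strictly with each $A_i$, which proves (b). The largest term of the sum lies in $[1/n,1]$, so for $|y|\le Rt$,

$$t^2\lambda=\min_j\Big(\tau_j+d_j\sum_{i\ge j}A_i/t\Big)+O(1/t).$$

This quantity is bounded, and it is $O(1/t)$ at $y=0$. Hence $t^2g(y)=t^2\lambda+o(1)$, and (7) gives (a). ∎

In particular, any fixed $h\ge0$ is realized for large $t$ by setting $y=h_i/t$ on corridor $i$. This allocation costs $t\sum_iw_ih_i$ and has gain $(\phi(h)+o(1))/t^2$.

**Theorem 4.** *On every network, the myopic strategy has efficiency at least $1-1/e$ at every step. For every $\Gamma>0$ there are a weighted network and equally spaced budgets for which its final efficiency is at most $1-1/e+\Gamma$.*

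*Proof.* The guarantee is the argument of Nemhauser et al. [15], with concavity in place of submodularity. Fix a step $m$, let $y^*$ be optimal at $C_m$, and put $\alpha_j=(C_j-C_{j-1})/C_m$. The truncation of $y^{j-1}+\alpha_jy^*$ is available at step $j$. Monotonicity and concavity give

$$g(y^j)\ge(1-\alpha_j)g(y^{j-1})+\alpha_jg(y^*).$$

Therefore $g(y^*)-g(y^m)\le g(y^*)\prod_{j\le m}(1-\alpha_j)\le g(y^*)/e$.

For the example, take integers $J\ge m\ge2$. Apply Lemma 2 with $n=m+1$ and

$$w_j=J+j,\qquad b=w_n/m,\qquad a_j=b/w_j,\qquad d_j=\prod_{i<j}(1-a_i),\qquad\tau_j=1-d_j.$$

Then $0<a_j<1$ and $\phi(h)=1-\max_jd_j(1-\sum_{i\ge j}h_i)$. For $j\le m$ let $C_j=jbt$ and $h^j=(a_1,\dots,a_j,0,\dots,0)$. The inequality $1-\sum a_i\le\prod(1-a_i)$ shows that $\phi(h^j)=1-d_{j+1}$.

By Lemma 2(b) and induction, every myopic allocation $y^j$ is constant on each corridor. We show by induction that $h(y^j)\to h^j$ as $t\to\infty$, however ties are broken. Let $h$ be a limit point of $h(y^j)$. Then $h\ge h^{j-1}$ and $\sum_iw_ih_i\le jb$, so

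$$\sum_{i\ge j}w_ih_i\le b.$$

One option at step $j$ is to spread $bt$ evenly over corridor $j$. By Lemma 2(a), $\phi(h)\ge\phi(h^j)$. The $j$th term of $\phi$ now gives

$$\sum_{i\ge j}h_i\ge b/w_j.$$

The $w_i$ increase strictly, so these inequalities force $h=h^j$.

Thus $t^2g(y^m)\to1-d_{m+1}$. The vector $(0,\dots,0,1)$ is affordable at $C_m$ and has $\phi=1$. The final efficiency is therefore at most $1-\prod_{j\le m}(1-a_j)+o(1)$. Letting $J\to\infty$ and then $m\to\infty$ brings this bound to $1-1/e$. ∎

A nested strategy can do better by buying parts of allocations intended for larger budgets.

**Theorem 5.** *Every network has a nested strategy with efficiency at least $0.82$ at every budget. For every $\Gamma>0$ there is a weighted network on which every nested strategy has efficiency at most $\sqrt3/2+\Gamma$ at some budget.*

*Proof.* Put $q=0.82$ and $\Lambda=0.865$. For a price $\theta>0$, let $\Psi(\theta)$ be the maximum of $g(y)-\theta|y|$ over $[0,\kappa-1]^N$. Let $y_\theta$ be the maximizer of least Euclidean norm. It is measurable in $\theta$, being the pointwise limit of the continuous maximizers obtained with a penalty $\eta\|y\|^2$ as $\eta\downarrow0$.

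The function $\Psi$ is convex, with subgradient $-|y_\theta|$. Hence $|y_\theta|$ is nonincreasing. It is also bounded, positive for small $\theta$, and zero for large $\theta$. Let $\nu$ be the finite measure with $\nu((\theta,\infty))=|y_\theta|$ for almost every $\theta$. Then

$$\Psi(\theta)=\int(s-\theta)_+\,d\nu(s),\qquad g(y_\theta)=\int_{s>\theta}s\,d\nu(s),$$

the first identity holding for every $\theta$ and the second for almost every $\theta$. Define

$$Y(\theta)=\frac1\Lambda\int_\theta^\infty y_r\,\frac{dr}{r}.$$

As $\theta$ decreases, $Y(\theta)$ increases and $|Y(\theta)|$ runs continuously from $0$ to $\infty$. At budget $C$ we use the truncation of $Y(\theta)$, where $|Y(\theta)|=C$. This strategy is nested.

Fix $\theta$ and let $\mu(s)=(\ln(s/\theta))_+/\Lambda$. Fubini's theorem gives $C=\int\mu\,d\nu$. Since $dr/(\Lambda r)$ is a probability measure on $[\theta,\theta e^\Lambda]$, monotonicity and Jensen's inequality give

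$$g(Y(\theta))\ge\frac1\Lambda\int_\theta^{\theta e^\Lambda}g(y_r)\frac{dr}r=\int s\min(1,\mu)\,d\nu. \tag{8}$$

On the other hand, $g^*(C)\le\Psi(\theta/q)+\theta C/q$, so

$$q\,g^*(C)\le\int\big[(qs-\theta)_++\theta\mu\big]\,d\nu. \tag{9}$$

We compare the integrands in (8) and (9). Both vanish for $s\le\theta$. For $s=\theta e^x$ with $x>0$, we have $\mu=x/\Lambda$ and must show

$$\min(1,\mu)-\mu e^{-x}\ge(q-e^{-x})_+.$$

If $x\le\Lambda$, the left side is nonnegative, so it suffices to show $(1-x/\Lambda)(1-e^{-x})\le0.18$. Since $1-e^{-x}\le2x/(2+x)$, this follows from $(2/\Lambda)x^2-1.82x+0.36\ge0$. That inequality holds because the discriminant $3.3124-2.88/\Lambda$ is negative.

If $x\ge\Lambda$, then $q>e^{-x}$, and we need $(x/\Lambda-1)e^{-x}\le0.18$. The left side has maximum $e^{-\Lambda-1}/\Lambda<0.1791$. This proves the guarantee.

For the example, take a rational $T>1$ and put $U=T+2$. Apply Lemma 2 with

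$$w_j=\frac{JU^j}{(T+1)^j},\qquad d_j=\frac{(T-1)T^{j-1}}{(T+1)^j},\qquad\tau_j=T^{j-1}-1,$$

where the positive integer $J$ clears the denominators of $w_1,\dots,w_n$. Consider the budgets $C_j=tJU^j$. We will twice use the inequality $1+x+\dots+x^r\le(1+x)^r$ for $x\ge0$.

The vector $h$ whose only nonzero entry is $h_j=(T+1)^j$ is affordable at $C_j$. For $l>j$, the $l$th term of $\phi(h)$ is $\tau_l\ge T^j-1$. For $l\le j$, it is

$$T^{l-1}\big(1+(T-1)(T+1)^{j-l}\big)-1\ge T^j-1.$$

Hence $t^2g^*(C_j)\ge T^j-1-o(1)$, and

$$\sum_{j=1}^nT^{-j}t^2g^*(C_j)\ge n-\frac1{T-1}-o(1). \tag{10}$$

Now take any nested strategy. Put $h^j=h(y(C_j))$, $h^0=0$, and $\sigma_j=\sum_iw_ih_i^j/J\le U^j$. Bounding $\phi(h^j)$ by its $j$th term,

$$\sum_{j=1}^nT^{-j}t^2g(y(C_j))\le\frac nT+\Big(1-\frac1T\Big)\sum_{j=1}^n\sum_{i\ge j}\frac{h_i^j}{(T+1)^j}+o(1). \tag{11}$$

Expand the double sum in the nonnegative increments $h_i^l-h_i^{l-1}$. The coefficient of such an increment is zero if $l>i$, and otherwise is

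$$\sum_{j=l}^i(T+1)^{-j}\le\frac{U^{i-l}}{(T+1)^i}=\frac{w_i}{JU^l}.$$

The double sum is thus at most $\sum_lU^{-l}(\sigma_l-\sigma_{l-1})$. Summation by parts bounds this by $1+(n-1)(1-1/U)$.

The least efficiency among the budgets $C_j$ is at most the ratio of the left sides of (11) and (10). Our bounds are uniform in the strategy. As $t\to\infty$ and then $n\to\infty$, the resulting upper bound tends to

$$\frac1T+\Big(1-\frac1T\Big)\Big(1-\frac1U\Big)=1-\frac{T-1}{T(T+2)}.$$

This tends to $\sqrt3/2$ as $T\to1+\sqrt3$. ∎

## IV. Computational Results

The tree of Theorem 1 describes a simple organization in which a gateway connects departmental servers and each server has its own workstations. Take $100$ servers with $1000$ workstations each, and suppose that full protection halves the infection rate, so that $\kappa=2$. Degree ranks the servers first. Eigenvector centrality ranks the gateway first and the servers next.

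The values below are evaluated directly from (2), where $\rho(0)^2=1100$. By concavity, the first-order conditions identify the optima. At $C=1$ the optimum protects the gateway. At $C=100$ it protects the gateway and spends $0.99$ on each server.

| Strategy | $\rho^2$ at $C=1$ | $Q$ at $C=1$ | $\rho^2$ at $C=100$ | $Q$ at $C=100$ |
|---|---|---|---|---|
| Degree ranking | 1099.08 | 0.018 | 550 | 0.953 |
| Eigenvector ranking | 1050 | 1 | 1000.53 | 0.151 |
| Myopic, partial protection | 1050 | 1 | 527.64 | 1 |

Every other ranking faces the same choice. If it does not begin with the gateway, it has $Q<0.02$ at $C=1$. If it does, it leaves a whole department unprotected at $C=100$, so that $\rho^2\ge1000$ and $Q<0.16$.

## V. Conclusion

The failure found in [4] cannot be removed by designing a better centrality. Every ranking can be arbitrarily inefficient on an undirected tree, and on digraphs this persists with any budget factor below the sharp value $4$. The failure does not extend to partial protection with the cost of [4]. When resources arrive gradually, re-solving the allocation problem while keeping earlier commitments is optimal on undirected networks and retains at least $1-1/e$ of the optimal gain on digraphs.

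The extremal digraphs are very large, and their gains are small compared with their spectral radii, so they limit worst-case guarantees without describing typical performance. Theorem 2(b) uses optimal node sets and is not a polynomial-time construction. We have not determined the best budget factor for rankings on undirected networks, or the exact efficiency of nested strategies within $[0.82,\sqrt3/2]$.
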